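# Classical Shadows With Noisy Inputs: A Threshold for Generic Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol of Koh and Grewal [Quantum 6, 776 (2022)] removes known noise from an input state by inverting the noise channel. For global observables, this inversion can cost exponentially many samples. We show that for generic observables the exponential cost is avoidable up to a sharp noise threshold.

Let a known injective channel act on each of the $n$ qudits of an arbitrary unknown state, and allow noiseless processing afterwards. For almost every pure target, estimating the fidelity of the noiseless state to a small fixed error takes $\exp(\Theta(n))$ copies if the channel's coherent information at the maximally mixed input is negative. If it is positive, the number is either $\exp(\Theta(n^{1/3}))$ or at most polynomial, according to a linear condition on the Kraus operators. More generally, on almost every subspace whose rate is below the coherent information, we recover the noiseless classical shadows guarantee with subexponential overhead. The measurement depends on the subspace but not on the observables, and the state need not lie in the subspace. Our bounds concern sample complexity only.

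## 1 Introduction

The fidelity between a laboratory state and a pure target is the basic example of a global property that classical shadows predict at a cost independent of system size [2]. Koh and Grewal [1] showed how to keep such predictions unbiased when noise acts during the measurement and, in their Appendix E, when it acts on the input state.

Input noise is the case that error correction does not remove. Fault tolerance can suppress errors in the measurement circuit, but loading an unknown state into a code still leaves one layer of local noise [8]. Recent lower bounds show that this single layer makes several global estimation tasks exponentially expensive at every constant noise rate [7, 9]. We show that for generic observables there is a nonzero noise threshold, and we locate it for every injective single-site channel.

### 1.1 Main Ideas

#### 1.1.1 Review of Classical Shadows With Noisy Inputs

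Let $\rho$ be an arbitrary state of $n$ qudits and let $\mathcal K$ be a known single-qudit channel. We receive copies of $\mathcal K^{\otimes n}(\rho)$ and wish to estimate $\operatorname{tr}(O\rho)$. As in [1], we assume that $\mathcal K$ is injective as a linear map. All operations after the noise are ideal.

The estimator of [1] applies $(\mathcal K^{-1})^{\otimes n}$ to each snapshot, which makes it unbiased. Under depolarizing noise or amplitude damping of any fixed strength, however, every unbiased estimator of a generic fidelity has exponential worst-case variance (Corollary 5.2).

Treating the target $|\psi\rangle$ as a codeword and correcting the noise does not solve the problem either. The state $\rho$ may itself be $|\psi\rangle$ with one qudit flipped. Its fidelity is then almost zero, while a decoder would report one. We must undo the errors caused by the channel and retain those that were present before it.

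#### 1.1.2 Our Contributions

Two properties of $\mathcal K$ determine the cost. The first is its coherent information $I_c$ at the maximally mixed input. The second is whether it is *masking*, meaning that the span of its Kraus operators is invariant under right multiplication by some non-scalar operator. Depolarizing noise and amplitude damping are masking, whereas heralded loss is not.

**Theorem 1.1** (Informal version of Theorem 5.1). *Fix an injective channel $\mathcal K$ and $0<\varepsilon\le 1/10$. For almost every $|\psi\rangle$, the number of noisy copies needed to estimate $\langle\psi|\rho|\psi\rangle$ within $\varepsilon$, for every state $\rho$, is*

$$
\begin{cases}
n^{O(\log(1/\varepsilon))} & \text{if } I_c>0 \text{ and } \mathcal K \text{ is not masking},\\
\exp\Theta\big(n^{1/3}\log^{2/3}(1/\varepsilon)\big) & \text{if } I_c>0 \text{ and } \mathcal K \text{ is masking},\\
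\exp\Theta(n) & \text{if } I_c<0.
\end{cases}
$$

*The upper bounds measure one copy at a time. The lower bounds allow joint measurements on all copies.*

For qubits, the threshold is about $25.24\%$ depolarization, $50\%$ amplitude damping, or $50\%$ loss. Below it, one data set serves all observables on an exponentially large subspace.

**Theorem 1.2** (Informal version of Theorems 4.1 and 5.3). *Fix an injective $\mathcal K$, a rate $0\le\alpha<I_c$ and $0<\varepsilon\le1/10$. For almost every subspace of dimension $2^k\le e^{\alpha n}$, there is a single-copy measurement such that*

$$
\exp O\big(n^{1/3}\log^{2/3}(1/\varepsilon)\big)\cdot \chi\log (2M)
$$

*outcomes predict, within $\varepsilon$ and for every $\rho$, any $M$ observables supported on the subspace with $\|O_i\|\le1$ and $\operatorname{tr}O_i^2\le\chi$, where $\chi\ge1$. For qubit depolarizing noise and Haar-random subspaces of rate above $\max\{I_c,0\}$, every single-copy shadow protocol needs exponentially many copies.*

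Theorem 1.1 and the upper bound in Theorem 1.2 also hold for states and subspaces generated by sufficiently deep polynomial-size random circuits. For Pauli noise they hold for random stabilizer states and codes, and the measurement is then a Clifford circuit.

Three restrictions should be kept in mind.

- Some assumption on the target is necessary. The orthogonal states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ become exponentially close under any fixed depolarizing noise.
- The measurement has to depend on the subspace in general, by the lower bound in Theorem 1.2.
- We do not claim that the protocol is computationally efficient.

The proof has three steps. We first estimate the fidelity with $n$ Bell pairs whose reference halves are noiseless, using analytic extrapolation. We then restrict this estimator to typical noise, controlling the resulting bias on *every* input. Finally, we contract the reference with the complex conjugate of the target. This contraction can increase operator norms by a factor $d^n$. When $I_c>0$, it increases the bias of the restricted estimator only by a constant factor for a generic target.

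### 1.2 Related Work

#### 1.2.1 Classical Shadows and Error Mitigation

The protocols in [1, 3, 4], like probabilistic error cancellation [5], aim at unbiased inversion of the noise. Error mitigation has exponential cost in the worst case [6], and Cotler, Gong, and Kannan prove exponential lower bounds for several learning tasks with noisy inputs [7].

The closest work is that of Liu, Qin, Xu, Ma, and Liu [9]. They show that the sign of $I_c$ governs whether two independent random states remain distinguishable. They also show that shadows from 2-design measurements have no threshold under local depolarizing noise. Fidelity estimation is harder than their discrimination problem, because $\rho$ may depend on the target. For masking channels with $I_c>0$, Theorem 1.1 shows that this difference raises the cost from one copy to $\exp(\Theta(n^{1/3}))$.

#### 1.2.2 Random Codes

Coherent information is the rate achieved by random quantum codes [10], and it also governs quantum identification [11]. In those problems, as in logical shadow tomography [12], the noiseless state is promised to lie in the code. We make no such promise. Our lower bound for $I_c<0$ is the standard decoupling argument, included for completeness.

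#### 1.2.3 Population Recovery

Estimating the probability of one bit string from noisy samples is the population recovery problem. De, O'Donnell, and Servedio [13] and Polyanskiy, Suresh, and Wu [14] found its $\exp(\Theta(n^{1/3}))$ complexity under bit flips. Moitra and Saks [15] had earlier used complex analysis for erasures. Flammia and O'Donnell [16] and O'Donnell and Sharma [17] applied these methods to learning Pauli channels.

Our extrapolation step and our moment-matching lower bound adapt ideas from this literature. The main new step is the passage from product targets to generic entangled targets under general noise, which is where the threshold arises.

## 2 Mathematical Preliminaries

Logarithms are natural, $H$ is the von Neumann entropy, and $\|\cdot\|$ is the spectral norm. We write $\psi=|\psi\rangle\langle\psi|$, and $\mathbf 1\{Z\le x\}$ denotes a spectral projector. For a one-site operator $z$, put $\Sigma(z)=\sum_{i=1}^n z_i$. Throughout, $n$ is sufficiently large. Implied constants in our theorems depend only on $\mathcal K$ and the rate $\alpha$.

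### 2.1 The Noise Channel

Fix an injective channel $\mathcal K$ from $\mathsf A=\mathbb C^d$, $d\ge2$, to a finite-dimensional system $\mathsf B$. Let $K_i$ be its Kraus operators and $U=\sum_iK_i\otimes|i\rangle_{\mathsf E}$ its Stinespring isometry. Put $\mathcal N=\mathcal K^{\otimes n}$ and $D=d^n$. We use the same letters for the $n$-fold powers of the registers and of $U$, and we omit identity factors. Thus $\mathcal N^*(Z)=U^\dagger ZU$.

Let $|\phi\rangle=d^{-1/2}\sum_i|ii\rangle$ on a reference $\mathsf R$ and $\mathsf A$, and define

$$
\Phi=\phi^{\otimes n},\qquad h=\mathbb I-\phi,\qquad \tau=\mathcal K(\phi),\qquad I_c=H(\tau_{\mathsf B})-H(\tau).
$$

The marginal $\tau_{\mathsf E}$ of $U|\phi\rangle$ has entropy $H(\tau)$, and $I_c\le\log d$. After shrinking $\mathsf B$, we may assume $\tau_{\mathsf B}>0$. Since $\mathcal K^*$ is surjective, we can fix a Hermitian $\hat\phi$ on $\mathsf{RB}$ with $\mathcal K^*(\hat\phi)=\phi$.

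**Definition 2.1** (masking channel). $\mathcal K$ is *masking* if there is $E\notin\mathbb C\mathbb I$ such that $K_iE\in\operatorname{span}\{K_j\}$ for every $i$.

An accuracy $\varepsilon$ is *admissible* if $e^{-c_0n}\le\varepsilon\le1/10$, where $c_0=c_0(\mathcal K,\alpha)>0$ is sufficiently small. We write

$$
\ell=\log(1/\varepsilon),\qquad
\Lambda=\begin{cases}n^{1/3}\ell^{2/3}&\text{if }\mathcal K\text{ is masking},\\ \ell\log(n/\ell)&\text{otherwise.}\end{cases}
$$

In both cases $\ell+\log n=O(\Lambda)$, and $\Lambda/n$ can be made arbitrarily small by decreasing $c_0$.

**Claim 2.2.** *Let $\Pi$ be the support projector of $\tau$ and let $\Delta=\mathcal K^*(\Pi)-\phi$. Then $0\le\Delta\le h$. If $\mathcal K$ is not masking, then $\|\Delta\|<1$.*

*Proof.* We have $0\le\mathcal K^*(\Pi)\le\mathbb I$. Every vector of $\mathsf{RA}$ has the form $(\mathbb I\otimes E)|\phi\rangle$. It is fixed by $\mathcal K^*(\Pi)$ exactly when all $(\mathbb I\otimes K_iE)|\phi\rangle$ lie in the range of $\Pi$, that is, when all $K_iE$ lie in $\operatorname{span}\{K_j\}$. This always holds for scalar $E$, and it holds only for scalar $E$ if $\mathcal K$ is not masking. ∎

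**Claim 2.3.** *Let $z$ be a fixed Hermitian one-site operator with $\mathcal K^*(z)\le a\mathbb I+bh$, where $a,b\in\mathbb R$. If $t>0$ and $t\|z\|\le1$, then*

$$
\mathcal N^*\big(e^{t\Sigma(z)}\big)\le\exp\big(t(an+b\Sigma(h))+t^2\|z\|^2n\big). \tag{1}
$$

*If $P$ is a spectral projector of $\Sigma(h)$ on which $an+b\Sigma(h)\le xn$, then for fixed $x'>x$,*

$$
\|\mathbf 1\{\Sigma(z)\ge x'n\}\,UP\|\le e^{-\Omega(n)}. \tag{2}
$$

*Proof.* The inequalities $e^u\le1+u+u^2$ on $[-1,1]$ and $1+u\le e^u$ give (1) for $n=1$. Tensor powers preserve the order of positive operators, so (1) holds for all $n$. By (1), the square of the norm in (2) is at most $\exp(-t(x'-x)n+t^2\|z\|^2n)$. Take $t$ to be a small constant. ∎

### 2.2 Generic Subspaces

**Definition 2.4** (generic isometry). A random isometry $V:\mathbb C^q\to\mathbb C^D$ is *generic* if it consists of the first $q$ columns of a unitary drawn from one of the following ensembles:

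- (a) the Haar measure;
- (b) an ensemble whose $n$-fold twirl is within $e^{-C_0n^2}$ of the Haar twirl in diamond norm, for a sufficiently large $C_0=C_0(\mathcal K)$;
- (c) the Clifford group, provided that $\mathcal K$ is a qubit Pauli channel and $q$ is a power of two.

When $q=1$ we speak of a *generic state*. Random circuits of polynomial size satisfy (b) [18].

### 2.3 Results From the Literature

Below, $C$ and $c$ are positive universal constants.

**Fact 2.5** (Gaussian matrices). *Let $\Xi=\sum_ig_iB_i$, where the $g_i$ are independent standard complex Gaussians and both dimensions of the matrices $B_i$ are at most $e^\nu$, with $\nu\ge1$. Put*

$$
\sigma^2=\max\Big\{\Big\|\sum_iB_iB_i^\dagger\Big\|,\Big\|\sum_iB_i^\dagger B_i\Big\|\Big\},\quad
v^2=\big\|[\operatorname{tr}B_iB_j^\dagger]_{ij}\big\|,\quad
\sigma_*^2=\sup_{\|u\|=\|x\|=1}\sum_i|\langle u|B_i|x\rangle|^2.
$$

*Then, for $t\ge1$,*

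$$
(\mathbb E\|\Xi\|^{2t})^{1/t}\le C\big(\min\{\nu\sigma^2,\ \sigma^2+\nu^3v^2\}+t\sigma_*^2\big).
$$

The two bounds on $\mathbb E\|\Xi\|$ are the noncommutative Khintchine inequality and its refinement by Bandeira, Boedihardjo, and van Handel [19, Theorem 1.2]. The last term comes from Gaussian concentration.

**Fact 2.6** (Chevet's inequality with Gaussian concentration; see [20, Section 8.7]). *Let $g$ be a $D\times q$ standard complex Gaussian matrix with first column $g_1$. For every bounded $\mathcal X\subset\mathbb C^D$,*

$$
\mathbb E\sup_{x\in\mathcal X}\|g^\dagger x\|^2\le C\Big(q\sup_{x\in\mathcal X}\|x\|^2+\mathbb E\sup_{x\in\mathcal X}|\langle g_1|x\rangle|^2\Big).
$$

**Fact 2.7** (Buhrman et al. [21]). *Let $2^{-L}\le\varepsilon\le1/3$. A real polynomial $p$ with $|p(k)-\delta_{k0}|\le\varepsilon$ for $k=0,\dots,L$ has degree at least $c\sqrt{L\log(1/\varepsilon)}$.*

**Fact 2.8** (Huang, Kueng, and Preskill [2]). *A global Clifford snapshot $\hat\omega$ of a multiqubit state $\omega$ satisfies $\mathbb E\hat\omega=\omega$ and $\operatorname{Var}[\operatorname{tr}O\hat\omega]\le3\operatorname{tr}O^2$. Median-of-means estimates $M$ means within $\varepsilon$, with failure probability $\delta$, from $O(\lceil\sigma^2/\varepsilon^2\rceil\log(2M/\delta))$ samples when all variances are at most $\sigma^2$.*

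## 3 Inverting the Noise on a Generic Subspace

Our subexponential upper bounds all follow from the next theorem.

**Theorem 3.1.** *Let $\mathcal K$ be injective, $0\le\alpha<I_c$, $q\le e^{\alpha n}$, and $\varepsilon$ admissible. With probability $1-e^{-\Omega(n)}$ over a generic $V$, there are a number $S=e^{O(\Lambda)}$ and completely positive maps $\mathcal R_\pm$, whose sum is trace nonincreasing, such that*

$$
\big\|S(\mathcal R_+-\mathcal R_-)(\mathcal N(\rho))-V^\dagger\rho V\big\|_1\le\varepsilon\qquad\text{for every state }\rho. \tag{3}
$$

### 3.1 An Estimator for Bell Pairs

We use a classical approximation formula that goes back to Babenko [22].

**Lemma 3.2.** *Let $F(u)=\sum_jF_ju^j$ be a matrix function analytic near the closed unit disc, with $\|F\|\le1$ on that disc. For $0<r<1$ and $m\ge1$,*

$$
\Big\|F(r)-\sum_{j<m}(r^j-r^{2m-j})F_j\Big\|\le r^m.
$$

*Proof.* The difference is $r^m\sum_jr^{|j-m|}F_j$. This sum is the average of $e^{-imt}F(e^{it})$ against the Poisson probability density $\frac1{2\pi}\sum_{k\in\mathbb Z}r^{|k|}e^{ikt}$. ∎

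**Lemma 3.3.** *There is a Hermitian one-site operator $y$ on $\mathsf{RB}$, depending only on $\mathcal K$ and satisfying $\mathcal K^*(y)\ge h$, with the following property. For any fixed $\kappa>0$, if $c_0$ is small enough, there is a Hermitian $A_0$ supported on the range of $\mathbf 1\{\Sigma(y)\le\kappa n\}$ such that*

$$
\|A_0\|\le e^{O(\Lambda)},\qquad\|\mathcal N^*(A_0)-\Phi\|\le2\varepsilon.
$$

*Proof.* For $r=1-s\in(0,1)$, the map $\zeta(u)=(r-u)/(1-ru)$ preserves the unit disc and vanishes at $r$. In each case below, we choose a one-site analytic function $a(u)$, Hermitian for real $u$, such that $\mathcal K^*(a(u))$ has norm at most one on the disc and equals $\phi$ at $u=r$. Expand $a(u)^{\otimes n}=\sum_jB_ju^j$ and put

$$
m=\lceil\ell/s\rceil,\qquad B=\sum_{j<m}(r^j-r^{2m-j})B_j.
$$

Then $B$ is Hermitian, its coefficients lie in $[0,1]$, and Lemma 3.2 gives $\|\mathcal N^*(B)-\Phi\|\le\varepsilon$.

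*Case 1: $\mathcal K$ is not masking.* With the notation of Claim 2.2, take

$$
r=\max\{\|\Delta\|,\tfrac12\},\qquad a(u)=\hat\phi+\frac{\zeta(u)}r(\Pi-\hat\phi),\qquad y=\frac{\mathbb I-\Pi}{s}.
$$

Then $\mathcal K^*(a(u))=\phi+\zeta(u)\Delta/r$ has the required properties, and $\mathcal K^*(y)=(h-\Delta)/s\ge h$.

Since $a(0)=\Pi$, each $B_j$ is a sum of tensor products with at least $n-j$ factors equal to $\Pi$. Hence $B$ is supported where $\Sigma(y)\le m/s=O(\ell)\le\kappa n$. Also $\|a(u)\|\le1+O(|u|)$ for $|u|\le1/2$. Cauchy's estimate on $|u|=m/n$ gives $\|B_j\|\le e^{O(m)}(n/m)^j$, so we may take $A_0=B$.

*Case 2: $\mathcal K$ is masking.* Take

$$
s=(\ell/n)^{1/3},\qquad y=\mathbb I-\hat\phi,\qquad w(u)=1-\zeta(u)=\frac{s(1+u)}{1-ru},\qquad a(u)=\mathbb I-w(u)y.
$$

Then $\mathcal K^*(y)=h$ and $\mathcal K^*(a(u))=\phi+\zeta(u)h$. Moreover, $ns^2=\Lambda$ and $m\le2\Lambda$. Write $Y=\Sigma(y)$ and $b=\|y\|$.

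On $|u|=1/2$ we have $|w|\le3s$ and

$$
\operatorname{Re}w\ge1-|\zeta|\ge1-\frac{r+1/2}{1+r/2}\ge\frac s3.
$$

For real $\lambda$ we have $|1-w\lambda|\le\exp(-\lambda\operatorname{Re}w+|w|^2\lambda^2/2)$. All the $B_j$ are diagonal in a joint eigenbasis of the $y_i$. Applying Cauchy's estimate to each diagonal entry gives

$$
|B|\le2^me^{5b^2\Lambda}\max\{e^{-sY/3},e^{-3sY}\}.
$$

Set $A_0=B\,\mathbf 1\{|Y|\le L\}$, where $L=C_1ns$ and $C_1$ is a constant. Then $\|A_0\|\le e^{O(\Lambda)}$ and

$$
|B-A_0|\le2^me^{5b^2\Lambda}\big(e^{-sL/3}\,\mathbb I+e^{-sL}e^{-4sY}\big).
$$

For small $c_0$ we have $4sb\le1$, and (1) with $z=-y$ gives $\mathcal N^*(e^{-4sY})\le e^{16b^2\Lambda}\mathbb I$. Therefore

$$
\|\mathcal N^*(B-A_0)\|\le2^{m+1}e^{(21b^2-C_1/3)\Lambda}\le\varepsilon
$$

if $C_1$ is large enough in terms of $b$. Finally, $L\le\kappa n$ for small $c_0$. ∎

### 3.2 Restricting to Typical Noise

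The accuracy of $A_0$ depends on cancellations between large terms, and typical projectors need not commute with it. We therefore use a smooth filter.

**Lemma 3.4.** *Fix $\alpha'<I_c$ and a Hermitian $y$ with $\mathcal K^*(y)\ge h$. There are a constant $\kappa>0$ and a contraction $T$ on the $n$-site system $\mathsf{RB}$ such that*

$$
\|\mathbf 1\{\Sigma(y)\le\kappa n\}(\mathbb I-T^\dagger)U\|\le e^{-\Omega(n)}, \tag{4}
$$

$$
\operatorname{tr}_{\mathsf R}TT^\dagger\le e^{-\alpha'n}\mathbb I,\qquad\operatorname{tr}_{\mathsf A}\mathcal N^*(TT^\dagger)\le e^{-\alpha'n}\mathbb I. \tag{5}
$$

*Proof.* For $0<\xi<1$, the state $\tilde\tau=(1-\xi)\tau+\xi\,(\mathbb I/d)\otimes\tau_{\mathsf B}$ has full rank and the same marginals as $\tau$. Since $\tilde\tau\ge(1-\xi)\tau$,

$$
\tilde H:=-\operatorname{tr}(\tau\log\tilde\tau)\le H(\tau)-\log(1-\xi).
$$

Fix $\xi,\eta>0$ with $H(\tau_{\mathsf B})-\tilde H-4\eta\ge\alpha'$, and define

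$$
z_1=-\log\tilde\tau-\tilde H,\qquad z_2=-\log\tau_{\mathsf B}-H(\tau_{\mathsf B}),\qquad Z_j=\Sigma(z_j).
$$

Let $b\ge1$ bound both $\|z_j\|$. Each $\mathcal K^*(z_j)$ has zero expectation in $\phi$. Splitting it into blocks along $\phi$ and $h$ therefore gives

$$
\pm\mathcal K^*(z_j)\le\tfrac\eta4\mathbb I+\beta h,\qquad\beta=b+4b^2/\eta. \tag{6}
$$

Put $\kappa=\eta/(16\beta)$ and $m=\lfloor\kappa n/(4\|y\|)\rfloor$.

For $x\in[-bn,bn]$, let $p(x)$ be the probability that the average of $m$ independent $\{\pm bn\}$-valued variables of mean $x$ has absolute value at most $3\eta n/2$. This is a polynomial of degree at most $m$ with values in $[0,1]$. By Hoeffding's inequality, it is exponentially close to one for $|x|\le\eta n$ and to zero for $|x|\ge2\eta n$. Define

$$
F_j=p(Z_j)\,\mathbf 1\{|Z_j|\le2\eta n\},\qquad T=F_2F_1.
$$

To prove (4), split the input using $P=\mathbf 1\{\Sigma(h)\le4\kappa n\}$. By (6) and (2), with $x=\eta/2$ and $x'=\eta$, both $\|(\mathbb I-F_j)UP\|$ are exponentially small. Hence so is $\|(\mathbb I-T^\dagger)UP\|$.

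For the other part, (2) with $z=-y$ shows that $U(\mathbb I-P)$ is exponentially close to $\mathbf 1\{\Sigma(y)>2\kappa n\}U(\mathbb I-P)$. Also, $T^\dagger$ is exponentially close to $p(Z_1)p(Z_2)$, which is a sum of terms acting on at most $2m$ sites each. Such a term changes the eigenvalue of $\Sigma(y)$ by at most $4m\|y\|\le\kappa n$. Thus

$$
\mathbf 1\{\Sigma(y)\le\kappa n\}\big(\mathbb I-p(Z_1)p(Z_2)\big)\mathbf 1\{\Sigma(y)>2\kappa n\}=0,
$$

and (4) follows.

To prove (5), note that $F_2$ acts only on $\mathsf B$ and that

$$
TT^\dagger\le e^{n(\tilde H+2\eta)}F_2\tilde\tau^{\otimes n}F_2,\qquad F_2\tau_{\mathsf B}^{\otimes n}F_2\le e^{-n(H(\tau_{\mathsf B})-2\eta)}\mathbb I.
$$

Tracing out $\mathsf R$ gives the first bound. For the second, use the identity $\operatorname{tr}_{\mathsf A}\mathcal N^*(Z)=D\operatorname{tr}_{\mathsf B}(Z\tau_{\mathsf B}^{\otimes n})$ to obtain

$$
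\operatorname{tr}_{\mathsf A}\mathcal N^*(TT^\dagger)\le De^{n(\tilde H+2\eta)}\operatorname{tr}_{\mathsf B}\big(\tilde\tau^{\otimes n}F_2\tau_{\mathsf B}^{\otimes n}F_2\big)\le e^{-\alpha'n}D\operatorname{tr}_{\mathsf B}\tilde\tau^{\otimes n}=e^{-\alpha'n}\mathbb I.\qquad∎
$$

### 3.3 Removing the Reference

Let $|v_a\rangle$ be the columns of $V$, and let $\mathsf C$ stand for $\mathsf A$ or $\mathsf B$. Define $G:\mathbb C^q\otimes\mathsf{RC}\to\mathsf C$ and a positive map $\Gamma_V$ by

$$
G=\sqrt D\sum_{a=1}^q\langle a|\otimes\langle\bar v_a|_{\mathsf R}\otimes\mathbb I_{\mathsf C},\qquad\Gamma_V(W)=G(\mathbb I\otimes W)G^\dagger,
$$

where the bar denotes complex conjugation. Since $\sqrt D\,\langle\bar v|_{\mathsf R}|\phi\rangle^{\otimes n}=|v\rangle$, we have

$$
G(O\otimes\Phi)G^\dagger=VOV^\dagger. \tag{7}
$$

**Lemma 3.5.** *Fix $c>0$. Let $0\le W\le\theta\mathbb I$ be independent of $V$, with $q\|\operatorname{tr}_{\mathsf R}W\|\le\theta e^{-cn}$. In ensemble (c), assume also that $W$ is diagonal in the Bell basis. Then, with probability $1-e^{-\Omega(n)}$,*

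$$
\|\Gamma_V(W)\|=O(n\theta).
$$

*If in addition $\|\operatorname{tr}_{\mathsf C}W\|\le\theta e^{-cn}$, the bound improves to $O(\theta)$.*

*Proof.* Rescale so that $\theta=1$. We treat ensembles (a) and (b) here and defer (c) to Appendix A.1.

Let $g$ be a $D\times q$ standard complex Gaussian matrix, and put

$$
\Xi=\sum_{i,a}g_{ia}B_{ia},\qquad B_{ia}=\langle a|\otimes\langle i|_{\mathsf R}W^{1/2}.
$$

Then $\sum B_{ia}B_{ia}^\dagger=q\operatorname{tr}_{\mathsf R}W$, $\sum B_{ia}^\dagger B_{ia}=\mathbb I\otimes W$, and $\operatorname{tr}B_{ia}B_{jb}^\dagger=\delta_{ab}\langle i|\operatorname{tr}_{\mathsf C}W|j\rangle$. The parameters of Fact 2.5 are therefore

$$
\sigma^2=\max\{\|W\|,q\|\operatorname{tr}_{\mathsf R}W\|\},\quad v^2=\|\operatorname{tr}_{\mathsf C}W\|,\quad\sigma_*^2\le q\|\operatorname{tr}_{\mathsf R}W\|,\quad\nu=O(n). \tag{8}
$$

In the polar decomposition $g=V(g^\dagger g)^{1/2}$, the isometry $V$ is Haar distributed and independent of $g^\dagger g$. Thus $\mathbb E[gg^\dagger\mid V]=DVV^\dagger$. The matrix $\Xi\Xi^\dagger=\operatorname{tr}_{\mathsf R}[(gg^\dagger)^TW]$ is linear in $gg^\dagger$, so its conditional expectation is $\Gamma_V(W)$.

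Let $\mu=n$ for the first assertion and $\mu=1$ for the second. Jensen's inequality and Fact 2.5 with $t=n$ give

$$
\mathbb E\operatorname{tr}\Gamma_V(W)^n\le\dim(\mathsf C)\,\mathbb E\|\Xi\|^{2n}\le O(\mu)^n.
$$

The quantity $\operatorname{tr}\Gamma_V(W)^n$ is a linear functional of $(VV^\dagger)^{\otimes n}$ of norm $e^{O(n^2)}$. Passing to ensemble (b) therefore changes its expectation by at most one. Markov's inequality completes the proof in both cases. ∎

The bias operator will have small norm, and it will be dominated by an operator with small partial traces. The next lemma combines these two properties.

**Lemma 3.6.** *If $X$ is Hermitian, $\|X\|\le\theta$ and $\pm X\le W_0$, then there is $W$ with*

$$
\pm X\le W\le2\theta\mathbb I,\qquad W\le(2+\|W_0\|/\theta)W_0.
$$

*Proof.* Let $P=\mathbf 1\{W_0>\theta\}$ and $Q=\mathbb I-P$. Add the inequalities

$$
\pm PXP\le\theta P,\qquad\pm(PXQ+QXP)\le\theta P+QX^2Q/\theta,\qquad\pm QXQ\le QW_0Q.
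$$

This gives $\pm X\le W:=2\theta P+Q(X^2/\theta+W_0)Q\le2\theta\mathbb I$. We can write $X=W_0^{1/2}CW_0^{1/2}$ with $C$ a Hermitian contraction, so $X^2\le\|W_0\|W_0$. The last assertion follows because $P$ commutes with $W_0$ and $\theta P\le PW_0P$. ∎

### 3.4 Proof of Theorem 3.1

Fix $\alpha<\alpha'<I_c$ and put $c=(\alpha'-\alpha)/2$. Take $y$ from Lemma 3.3, then $\kappa$ and $T$ from Lemma 3.4, and then $A_0$ from Lemma 3.3. The exponential rates in Lemma 3.4 do not depend on $\varepsilon$. By decreasing $c_0$, we can therefore absorb each factor $e^{O(\Lambda)}$ below into them.

Put $S_0=\max\{1,\|A_0\|\}$ and $X=\mathcal N^*(TA_0T^\dagger)-\Phi$. By (4) and the support condition on $A_0$,

$$
\|X\|\le2\varepsilon+2S_0e^{-\Omega(n)}\le3\varepsilon.
$$

We also have $\pm X\le W_0:=S_0\mathcal N^*(TT^\dagger)+\Phi$, where $\|W_0\|\le2S_0$. By (5), the unitality of $\mathcal N^*$ and $D^{-1}\le e^{-\alpha'n}$, both partial traces of $W_0$ have norm at most $2S_0e^{-\alpha'n}$. Lemma 3.6 now gives $W$ with $\pm X\le W\le6\varepsilon\mathbb I$ and

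$$
q\|\operatorname{tr}_{\mathsf R}W\|,\ \|\operatorname{tr}_{\mathsf A}W\|\ \le\ e^{O(\Lambda)}e^{-2cn}\le\varepsilon e^{-cn}.
$$

None of these operators depends on $V$. For a Pauli channel they are all Bell diagonal, because $\tau$, $\tilde\tau$ and $\hat\phi$ are, and $\mathcal N^*$ preserves this property. Lemma 3.5 shows that, with probability $1-e^{-\Omega(n)}$,

$$
\|\Gamma_V(TT^\dagger)\|=O(n),\qquad\|\Gamma_V(W)\|=O(\varepsilon).
$$

Let $A_0^\pm$ be the positive and negative parts of $A_0$, and define

$$
S=S_0\max\{1,\|\Gamma_V(TT^\dagger)\|\},\qquad\mathcal R_\pm^*(O)=S^{-1}G(O\otimes TA_0^\pm T^\dagger)G^\dagger.
$$

Then $S=e^{O(\Lambda)}$, the maps are completely positive, and $(\mathcal R_+^*+\mathcal R_-^*)(\mathbb I)\le\mathbb I$. Conjugation by $G$ commutes with $\mathcal N^*$, since they act on different registers. Hence (7) gives

$$
S\,\mathcal N^*\big((\mathcal R_+^*-\mathcal R_-^*)(O)\big)-VOV^\dagger=G(O\otimes X)G^\dagger.
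$$

Writing $X=W^{1/2}CW^{1/2}$ with $\|C\|\le1$, we see that the right side has norm at most $\|O\|\,\|\Gamma_V(W)\|=O(\varepsilon)\|O\|$. Duality gives (3) with error $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant changes $\Lambda$ by at most a constant factor, which completes the proof. ∎

## 4 Classical Shadows Protocol

> **Summary: Classical Shadows With Noisy Inputs**
>
> **Hyperparameters.** The channel $\mathcal K$, an isometry $V$ with $q$ a power of two, and $S,\mathcal R_\pm$ from Theorem 3.1 at accuracy $\varepsilon/2$.
>
> **Classical shadow generation.** For each noisy copy:
> 1. Apply an instrument with branches $\mathcal R_+$, $\mathcal R_-$ and a failure branch. Record $\varsigma=+1,-1,0$, respectively.
> 2. If $\varsigma\ne0$, take a global Clifford snapshot $\hat\omega$ of the $q$-dimensional output. When $q=1$, set $\hat\omega=1$.
> 3. Store $\hat\rho=S\varsigma\,V\hat\omega V^\dagger$, or $\hat\rho=0$ on failure.
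>
> **Estimation.** Given $O_1,\dots,O_M$, apply median-of-means to the values $\operatorname{tr}(O_i\hat\rho)$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1, with $q$ a power of two. With probability $1-e^{-\Omega(n)}$ over $V$, the following holds. Let $\rho$ be any state, and let $O_1,\dots,O_M$ be observables supported on the range of $V$, with $\|O_i\|\le1$ and $\operatorname{tr}O_i^2\le\chi$, where $\chi\ge1$. Then*

$$
N=e^{O(\Lambda)}\,\frac{\chi\log(2M/\delta)}{\varepsilon^2}
$$

*noisy copies suffice to estimate all $\operatorname{tr}(O_i\rho)$ within $\varepsilon$, with probability at least $1-\delta$.*

*Proof.* By (3), the mean of $\operatorname{tr}(O_i\hat\rho)$ is within $\varepsilon/2$ of $\operatorname{tr}(O_i\rho)$. Conditioning on $\varsigma$ and using Fact 2.8 bounds its second moment by $S^2(3\chi+1)$. Apply median-of-means with accuracy $\varepsilon/2$. ∎

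**Remark 4.2** (Clifford implementation). In ensemble (c), each $\mathcal R_\pm$ is a nonnegative combination of maps $\omega\mapsto V^\dagger P\omega PV$, with $P$ a Pauli operator. The instrument thus measures the stabilizer syndrome and chooses a signed Pauli correction at random. The correction can be tracked classically, so the entire quantum part is a Clifford measurement. Computing the weights may take exponential time.

**Remark 4.3** (Imperfect knowledge of the noise). Suppose that the true channel is $\mathcal K\circ\mathcal J$, where $\mathcal J$ preserves Hermiticity and $\|\mathcal J-\mathrm{id}\|_\diamond\le\varepsilon/n$. Then $\|\mathcal J^{\otimes n}(\rho)-\rho\|_1\le e^\varepsilon-1$. By linearity, the error in (3) grows by at most $(1+\varepsilon)(e^\varepsilon-1)\le2\varepsilon$. In particular, if $\mathcal K$ is bijective, calibration to accuracy of order $\varepsilon/n$ suffices, however large $S$ is.

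## 5 Optimality of the Protocol

### 5.1 Fidelity Estimation

Let $N(\psi,\varepsilon)$ be the least $N$ for which some measurement on $\mathcal N(\rho)^{\otimes N}$ estimates $\langle\psi|\rho|\psi\rangle$ within $\varepsilon$, with probability at least $2/3$, for every state $\rho$.

**Theorem 5.1.** *Let $\mathcal K$ be injective and $\varepsilon$ admissible. With probability $1-o(1)$ over a generic state $\psi$:*

1. *If $I_c>0$, then $N(\psi,\varepsilon)\le e^{O(\Lambda)}$.*
2. *If $\mathcal K$ is masking, then $N(\psi,\varepsilon)\ge\exp\Omega(n^{1/3}\ell^{2/3})$.*
3. *If $I_c<0$, then $N(\psi,\varepsilon)=e^{\Theta(n)}$.*

*The upper bounds are achieved by single-copy measurements.*

*Proof.* Part 1 is Theorem 4.1 with $q=M=1$. For the upper bound in Part 3, measure $\Gamma_V(\hat\phi^{\otimes n})$ with $V=|\psi\rangle$. This observable is unbiased by (7) and has norm at most $(d\|\hat\phi\|)^n$.

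For the lower bounds, it suffices to find states $\rho_\pm$ whose fidelities differ by more than $2\varepsilon$. An estimator distinguishes them, which requires

$$
N\|\mathcal N(\rho_+)-\mathcal N(\rho_-)\|_1\ge2/3. \tag{9}
$$

We use only the first two moments of $\psi$, tested against operators of norm $e^{O(n)}$. These agree with the Haar moments in ensemble (c), and agree up to $e^{-\Omega(n^2)}$ in ensemble (b). We may therefore compute with the Haar measure.

*Part 2.* Take $E$ from Definition 2.1. After subtracting a scalar and rescaling, $\operatorname{tr}E=0$ and $\operatorname{tr}E^\dagger E=d$. The masking condition says that, on one site, $UE=CU$ for an operator $C$ on $\mathsf E$. The observable $Q=C^\dagger C$ has mean one in $\tau_{\mathsf E}$. Let $v$ be its variance.

Put $L=\lfloor\theta n^{2/3}\ell^{1/3}\rfloor$, where $\theta>0$ is a constant chosen below. For small $c_0$ we have $2\ell\le L\le n/4$. Let $m$ be the least degree of a polynomial that approximates $\delta_{k0}$ within $2\varepsilon$ on $\{0,\dots,L\}$. Fact 2.7 gives $m=\Omega(\sqrt{L\ell})$. By linear programming duality, there are real numbers $\gamma_0,\dots,\gamma_L$ with

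$$
\sum_k|\gamma_k|=2,\qquad\gamma_0>4\varepsilon,\qquad\sum_k\gamma_kp(k)=0\quad\text{whenever }\deg p<m.
$$

The positive and negative parts $\gamma^\pm$ are probability vectors. With $E_J=\prod_{i\in J}E_i$, define

$$
\tilde\rho_\pm=\sum_k\gamma_k^\pm\binom nk^{-1}\sum_{|J|=k}E_J\psi E_J^\dagger.
$$

Each $\operatorname{tr}\tilde\rho_\pm$ has mean one and variance at most $d^{2L}/D\le D^{-1/2}$. So both traces are within $D^{-1/8}$ of one with probability $1-o(1)$. Moreover, $\langle\psi|\tilde\rho_+|\psi\rangle\ge\gamma_0>4\varepsilon$. On the other hand, $\mathbb E\langle\psi|\tilde\rho_-|\psi\rangle=1/(D+1)$, because $E_J$ is traceless for $J\ne\emptyset$. The normalized states $\rho_\pm$ thus have fidelities more than $2\varepsilon$ apart with probability $1-o(1)$.

Moving each $E$ to the environment gives

$$
\mathcal N(\tilde\rho_+-\tilde\rho_-)=\operatorname{tr}_{\mathsf E}(\Theta\,U\psi U^\dagger),\qquad\Theta=\sum_k\gamma_k\binom nk^{-1}\sum_{|J|=k}Q_J.
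$$

The trace norm of this operator is at most $\operatorname{tr}(|\Theta|U\psi U^\dagger)$, whose expectation is at most $(\operatorname{tr}\Theta^2\tau_{\mathsf E}^{\otimes n})^{1/2}$.

In the state $\tau_{\mathsf E}^{\otimes n}$, the commuting observables $Q_i-\mathbb I$ are independent and centered. When we expand $\Theta$ in them, a product of $j$ distinct factors has coefficient $\binom nj^{-1}\sum_k\gamma_k\binom kj$. This vanishes for $j<m$. Therefore

$$
\operatorname{tr}\Theta^2\tau_{\mathsf E}^{\otimes n}
=\sum_{j=m}^Lv^j\binom nj^{-1}\Big(\sum_k\gamma_k\binom kj\Big)^2
\le4\sum_{j\ge m}\Big(\frac{evL^2}{mn}\Big)^j,
$$

where we used $\binom Lj/\binom nj\le(L/n)^j$ and $\binom Lj\le(eL/j)^j$. Since $L^2/(mn)=O(\theta^{3/2})$, we can fix $\theta$ so that the ratio of this series is at most $1/16$. The expected trace norm is then at most $3\cdot4^{-m}$. By Markov's inequality, with probability $1-o(1)$,

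$$
\|\mathcal N(\rho_+)-\mathcal N(\rho_-)\|_1\le2^{-m}+2D^{-1/8}.
$$

Now (9) proves Part 2.

*Part 3.* Fix $\eta>0$ with $I_c+2\eta<0$. Let $P_{\mathsf B}$ and $P_{\mathsf E}$ be typical projectors for $\tau_{\mathsf B}^{\otimes n}$ and $\tau_{\mathsf E}^{\otimes n}$, each of weight $1-e^{-\Omega(n)}$, with

$$
\operatorname{rank}P_{\mathsf B}\le e^{n(H(\tau_{\mathsf B})+\eta)},\qquad\|P_{\mathsf E}\tau_{\mathsf E}^{\otimes n}P_{\mathsf E}\|\le e^{-n(H(\tau)-\eta)}.
$$

Put $|\omega\rangle=P_{\mathsf B}P_{\mathsf E}U|\psi\rangle$ and $\bar\omega=\mathbb E\omega$. Then $\mathbb E\|\omega_{\mathsf B}-\mathcal N(\psi)\|_1\le e^{-\Omega(n)}$. The second Haar moment gives

$$
\mathbb E\operatorname{tr}\omega_{\mathsf B}^2=\tfrac D{D+1}\big(\operatorname{tr}\bar\omega_{\mathsf B}^2+\operatorname{tr}\bar\omega_{\mathsf E}^2\big).
$$

Since $\bar\omega_{\mathsf E}\le P_{\mathsf E}\tau_{\mathsf E}^{\otimes n}P_{\mathsf E}$, it follows that

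$$
\mathbb E\|\omega_{\mathsf B}-\bar\omega_{\mathsf B}\|_1^2\le\operatorname{rank}(P_{\mathsf B})\operatorname{tr}\bar\omega_{\mathsf E}^2\le e^{n(I_c+2\eta)}.
$$

Hence $\mathcal N(\psi)$ is exponentially close to its mean $\mathcal N(\mathbb I/D)$ with probability $1-o(1)$. Apply (9) to $\psi$ and $\mathbb I/D$. ∎

**Corollary 5.2.** *Let $\mathcal K$ be injective and masking. With probability $1-o(1)$ over a generic $\psi$, every single-copy estimator of $\langle\psi|\rho|\psi\rangle$ that is unbiased for all $\rho$ has worst-case variance $e^{\Omega(n)}$.*

*Proof.* A variance bound $\sigma^2$ gives $N(\psi,\varepsilon)\le3\sigma^2/\varepsilon^2+1$. Taking $\varepsilon=e^{-tn}$ in Part 2 yields $3\sigma^2e^{2tn}+1\ge\exp\Omega(t^{2/3}n)$. Choose a sufficiently small constant $t$. ∎

### 5.2 The Rate of the Subspace

For depolarizing noise, the rate in Theorem 4.1 is also optimal.

**Theorem 5.3.** *Let $\mathcal K(\rho)=f\rho+(1-f)\mathbb I/2$ with $0<f<1$. Let $V$ be Haar random with $q\ge e^{\alpha n}$, where $\alpha>\max\{I_c,0\}$. Consider a protocol that knows $V$, measures noisy copies one at a time with arbitrary adaptive POVMs, and only then receives a pure target in the range of $V$. With probability $1-e^{-\Omega(n)}$ over $V$, every such protocol needs $e^{\Omega(n)}$ copies to estimate the fidelity within $1/10$, with success probability $2/3$, for all states and targets.*

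We give the proof in Appendix A.2.

## 6 Examples

The table applies Theorem 5.1 to four injective qubit channels at fixed accuracy. Here $h_2$ is the binary entropy. As in [1], amplitude damping has Kraus operators $K_0=\operatorname{diag}(1,\sqrt p)$ and $K_1=\sqrt{1-p}\,|0\rangle\langle1|$.

| Noise | $I_c$ | Positive when | Copies when $I_c>0$ |
|---|---|---|---|
| Depolarizing, $0<f<1$ | $\log2-h_2(x)-x\log3$, with $x=\frac34(1-f)$ | $1-f<0.2523\ldots$ | $\exp\Theta(n^{1/3})$ |
| Amplitude damping, $0<p<1$ | $h_2(\frac p2)-h_2(\frac{1-p}2)$ | $p>1/2$ | $\exp\Theta(n^{1/3})$ |
| Phase flip, $0<\lambda<1/2$ | $\log2-h_2(\lambda)$ | always | $\exp\Theta(n^{1/3})$ |
| Heralded loss, $0<\lambda<1$ | $(1-2\lambda)\log2$ | $\lambda<1/2$ | $n^{O(1)}$ |

Depolarizing and phase-flip noise mask the Pauli operator $Z$. Amplitude damping masks $E=|0\rangle\langle1|$, since $K_0E\propto K_1$ and $K_1E=0$. For loss, every element of the Kraus span has a scalar block on the unerased output, which forces $E$ to be scalar. Wherever $I_c<0$, the cost is $\exp\Theta(n)$.

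## 7 Concluding Remarks and Open Problems

For generic targets under known injective product noise, the sign of the coherent information separates subexponential from exponential sample complexity. The exponential cost of exact inversion under weak noise is a consequence of requiring zero bias. Several questions remain.

1. What is the sample complexity at $I_c=0$, and what is the exact exponent when $I_c<0$?
2. For which highly entangled targets can the protocol run in time comparable to its sample complexity?
3. Does Theorem 5.3 extend to all injective channels, or to joint measurements?
4. Is there a useful criterion for deciding whether a given, non-random target has subexponential cost?

## A Deferred Proofs

### A.1 Proof of Lemma 3.5 for Stabilizer Subspaces

We use a weighted form of the list-decoding argument of Zyablov and Pinsker [23]. Rescale so that $\theta=1$, and identify Pauli operators up to phase with $\mathbb F_2^{2n}$. Write $W=\sum_Pw_PP\Phi P$, with $P$ acting on $\mathsf C$. The hypotheses give

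$$
0\le w_P\le1,\qquad\frac qD\sum_Pw_P\le e^{-cn}.
$$

By (7), $\Gamma_V(W)=\sum_Pw_PPVV^\dagger P$. Its norm is the largest total weight of a class of Paulis with the same syndrome.

Put $t=\lceil2/c\rceil$. Let $Z$ be the sum of $\prod_{i=0}^tw_{P_i}$ over affinely independent tuples $(P_0,\dots,P_t)$ with a common syndrome. If some class has weight at least $2^t$, then $Z\ge1$. Indeed, when the tuple is chosen one element at a time within that class, the affine span of the earlier elements has weight at most $2^{t-1}$.

For a fixed tuple, the syndromes agree exactly when the $t$ independent vectors $P_i-P_0$ lie in the normalizer of the code. Equivalently, their images under a uniform symplectic map lie in a fixed subspace with $qD$ elements. By Witt's theorem, each image, conditioned on the earlier ones, is uniform on a set of size at least $D^22^{1-t}-2^{t-1}\ge D^22^{-t}$. Hence

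$$
\mathbb EZ\le\Big(\sum_Pw_P\Big)^{t+1}\Big(\frac{2^tq}D\Big)^t\le2^{t^2}De^{-cn(t+1)}\le2^{t^2}e^{-n}.
$$

So $\|\Gamma_V(W)\|<2^t$ with probability $1-e^{-\Omega(n)}$. ∎

### A.2 Proof of Theorem 5.3

Write $\mathcal N(\rho)=\sum_P\pi_PP\rho P$, and fix $\eta>0$ with $I_c+\eta<\alpha$. Let $\mathcal N'$ retain only the terms with $\pi_P\le e^{-n(H(\tau)-\eta)}$. By Hoeffding's inequality, the discarded weight is $e^{-\Omega(n)}$. We first bound

$$
\mu=\max\{\|\mathcal N'(\varphi)\|:\ |\varphi\rangle\text{ a unit vector in the range of }V\}.
$$

Let $\mathcal X$ consist of the vectors $\sum_Pe_P\sqrt{\pi_P}\,P|u\rangle$, where $e$ and $u$ are unit vectors and the sum is over retained terms. For every vector $|\varphi\rangle$,

$$
\|\mathcal N'(\varphi)\|=\sup_{x\in\mathcal X}|\langle x|\varphi\rangle|^2,
$$

and so $\mu=\sup_{x\in\mathcal X}\|V^\dagger x\|^2$. Expanding $\mathcal N$ according to the set of depolarized sites shows that every output state has norm at most $((1+f)/2)^n$. The same bound therefore holds for $\sup_x\|x\|^2$.

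The operator $\tau'=\mathcal N'(\Phi)$ satisfies $\|\tau'\|\le e^{-n(H(\tau)-\eta)}$ and $\operatorname{tr}_{\mathsf R}\tau'\le\mathbb I/D$. For a Gaussian vector $g_1$, we have $\mathcal N'(|g_1\rangle\langle g_1|)=D\langle\bar g_1|\tau'|\bar g_1\rangle$. Fact 2.5 and the calculation (8), with one column, give

$$
\mathbb E\sup_{x\in\mathcal X}|\langle g_1|x\rangle|^2\le O(n)\big(e^{n(I_c+\eta)}+1\big).
$$

Using $\mathbb E[gg^\dagger\mid V]=DVV^\dagger$, Jensen's inequality and Fact 2.6, we obtain

$$
\mathbb E\frac{D\mu}q\le O\Big(\Big(\frac{1+f}2\Big)^n+\frac{n(e^{n(I_c+\eta)}+1)}q\Big)=e^{-\Omega(n)}.
$$

By Markov's inequality, $D\mu/q\le e^{-\Omega(n)}$ with probability $1-e^{-\Omega(n)}$. Fix such a $V$.

Let $|\varphi\rangle$ be uniform in the range of $V$, and put $\rho_0=VV^\dagger/q$. For any POVM $\{M_j\}$, the operators $F_j=V^\dagger\mathcal N'^*(M_j)V$ satisfy $\|F_j\|\le\mu\operatorname{tr}M_j$ and $\sum_j\operatorname{tr}F_j\le q$. The second Haar moment and the Cauchy–Schwarz inequality give

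$$
\mathbb E_\varphi\sum_j|\operatorname{tr}M_j\mathcal N'(\varphi-\rho_0)|\le\frac1q\sum_j\sqrt{\|F_j\|\operatorname{tr}F_j}\le\sqrt{\frac{D\mu}q}=e^{-\Omega(n)}.
$$

Restoring the discarded terms adds $e^{-\Omega(n)}$.

Now compare the transcripts of an $N$-copy protocol on $\varphi$ and on $\rho_0$. Change the input one round at a time, always using $\rho_0$ in the earlier rounds. The POVM in the changed round is then independent of $\varphi$, so the expected distance between the transcripts is at most $Ne^{-\Omega(n)}$. For the target $\varphi$, the two fidelities are $1$ and $1/q$. A successful protocol must distinguish them, so $N\ge e^{\Omega(n)}$. ∎

## References

[1] D. E. Koh and S. Grewal. Classical shadows with noise. *Quantum* 6, 776 (2022).

[2] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050 (2020).

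[3] S. Chen, W. Yu, P. Zeng, and S. T. Flammia. Robust shadow estimation. *PRX Quantum* 2, 030348 (2021).

[4] H. Jnane, J. Steinberg, Z. Cai, H. C. Nguyen, and B. Koczor. Quantum error mitigated classical shadows. *PRX Quantum* 5, 010324 (2024).

[5] K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.* 119, 180509 (2017).

[6] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer, and J. Eisert. Exponentially tighter bounds on limitations of quantum error mitigation. *Nat. Phys.* 20, 1648 (2024).

[7] J. Cotler, W. Gong, and I. Kannan. Noisy quantum learning theory. arXiv:2512.10929.

[8] I. Kannan, H. Putterman, and J. Cotler. Fault-tolerant quantum processing of physical experiments. arXiv:2605.02057.

[9] G. Liu, C. Qin, Z. Xu, X. Ma, and Z.-W. Liu. Can scrambling protect quantum state distinguishability under noise? arXiv:2606.02122.

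[10] P. Hayden, M. Horodecki, A. Winter, and J. Yard. A decoupling approach to the quantum capacity. *Open Syst. Inf. Dyn.* 15, 7 (2008).

[11] P. Hayden and A. Winter. Weak decoupling duality and quantum identification. *IEEE Trans. Inf. Theory* 58, 4914 (2012).

[12] H.-Y. Hu, R. LaRose, Y.-Z. You, E. Rieffel, and Z. Wang. Logical shadow tomography: Efficient estimation of error-mitigated observables. arXiv:2203.07263.

[13] A. De, R. O'Donnell, and R. A. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[15] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS* (2013).

[16] S. T. Flammia and R. O'Donnell. Pauli error estimation via population recovery. *Quantum* 5, 549 (2021).

[17] R. O'Donnell and S. Sharma. SPAM tolerance for Pauli error estimation. arXiv:2510.00230.

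[18] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.* 346, 397 (2016).

[19] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 419 (2023).

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).

[21] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS* (1999).

[22] K. I. Babenko. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 22, 631 (1958).

[23] V. V. Zyablov and M. S. Pinsker. List concatenated decoding. *Probl. Peredachi Inf.* 17(4), 29 (1981).
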